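# Under Object Identity, Monotone Concepts Can Require Any Number of Strata of Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that synthesizes Datalog theories under object identity can postpone the use of negation until its examples admit no correct negation-free theory. The concepts for which this never happens are the monotone ones, those preserved by injective substitutions. We prove that such concepts can nevertheless require arbitrarily many levels of negation. For every d ≥ 1 we construct a monotone concept of finite graphs that has a non-recursive stratified definition, and a recursive one with d+1 strata and d negated literals, but no definition with d strata. Theories are constant-free and have no built-in order, and they may use inequations and invented predicates freely. The separation is quantitative: a theory with d strata that is correct on all graphs with at most n vertices needs a clause with Ω(n^{1/(9d)}) variables. Under ordinary θ-subsumption, by contrast, Rossman's theorem removes all negation from the corresponding non-recursive theories. We also show that the need for more than d strata cannot be decided from a non-recursive theory, even one known to be monotone.

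## 1. Introduction

An inductive system searches for a theory within a language chosen in advance. If the language is too weak for the target concept, no sequence of revisions will succeed, and the language itself has to change. The system therefore needs a criterion for recognizing this situation.

A natural criterion underlies INCR/H [Semeraro et al., 98]. That system works under *object identity*, the assumption that different terms of a clause denote different objects. It starts with negation-free Datalog clauses and admits negation when that space offers no correct theory. In its ideal form, the criterion fires exactly when some positive example maps injectively into a negative one. We call a concept *monotone* if this can never occur.

How much negation can a monotone concept need? Under ordinary θ-subsumption the question has a reassuring answer. The criterion stays silent on the concepts preserved by homomorphisms, and a first-order concept with this property on finite structures is a finite union of conjunctive queries [Rossman, 08]. So if the target has a hierarchical (non-recursive) theory, and the examples never call for negation, then negation is unnecessary.

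We show that under object identity there is no bound at all. For each d there is a monotone concept that has a hierarchical theory and needs exactly d+1 strata, even when recursion and predicate invention are available. A system confined to d strata can fit every finite sample of this concept, yet it can never reach a correct theory.

Several earlier results point in this direction.

- On finite structures, a sentence preserved under extensions need not be existential [Tait, 59; Gurevich, 84]. A sentence preserved under the addition of facts need not be positive [Ajtai & Gurevich, 87; Stolboushkin, 95; Kuperberg, 23].
- The closest work is [Dawar & Sankaran, 21], which answers a question of [Rosen & Weinstein, 95]. It shows that sentences preserved under extensions can need arbitrarily many quantifier alternations. All of those sentences, however, have recursive definitions with a *single* stratum.
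- Some monotone queries with one stratum have no negation-free definition [Ketsman & Koch, 20].
- For arbitrary concepts, the strata form an infinite hierarchy [Dahlhaus, 87; Kolaitis, 91; Grädel & McColm, 96]. The standard witnesses are game trees. They are not monotone, since one new move can reverse the outcome.

Our theorem places a monotone first-order concept at every level of this last hierarchy above the first. It implies the unboundedness of quantifier alternation proved by Dawar and Sankaran, for a stronger preservation property and over the fixed signature of graphs.

The main tool is a monotone operator on concepts that has the same effect as negation in pebble games, and that can be iterated. It stores information in the identity or distinctness of two objects, which an injective substitution cannot alter.

Section 2 fixes the language, and Section 3 states the main theorem. Section 4 gives the tools for proving lower bounds. Sections 5 and 6 build the operator and iterate it. Section 7 treats graphs and undecidability. All proofs are in the Appendix.

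## 2. The Representation Language

A *signature* is a finite set of *base predicates*, each of arity at least one. An *example* is a finite non-empty set of objects together with a set of ground facts about them. An object that occurs in no fact is *idle*. The *size* of an example is its number of objects and facts. A *concept* is a class of examples closed under isomorphism. A *graph* is an example with one binary predicate, symmetric and irreflexive.

A *theory* is a finite set of function-free, constant-free clauses. Bodies may contain atoms, negated atoms and inequations x ≠ y. Heads use *invented predicates*, among them a nullary predicate *goal*. Variables range over the objects of the example. Inequations do not count as negated literals.

**Definition 1 (Strata).** A theory *has d strata* if its invented predicates can be given levels in {1, …, d}, base predicates having level 0, so that in every clause:

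- each positive body atom has level at most that of the head;
- each negated atom has level less than that of the head.

All our theories are stratified. They are evaluated level by level, taking least fixed points. A theory *covers* an example if it derives *goal*, and it *defines* the class of examples it covers. Note that the first stratum may already negate base predicates.

A theory is *hierarchical* if it is not recursive. As is well known, hierarchical theories define exactly the first-order concepts.

Object identity is a special case of this syntax, in which all distinct variables of a clause are joined by inequations. Conversely, any clause can be split into clauses of that form, by identifying its variables in all the ways its inequations permit (compare Proposition 1 of [Semeraro et al., 98]). Splitting may duplicate literals, but it increases neither the number of strata nor the number of variables in a clause. Unlike INCR/H, we allow invented predicates, in the upper bounds as well as in the lower bounds.

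## 3. Object Identity and Monotone Concepts

**Definition 2 (Monotone concept).** We write X ⊑ Y if some injective map, defined on the non-idle objects of X, sends every fact of X to a fact of Y. A concept K is *monotone* if X ∈ K and X ⊑ Y imply Y ∈ K.

A monotone concept ignores idle objects. On graphs, it is a property that ignores isolated vertices and passes from a graph to all its supergraphs.

The *clause of X* has head *goal*. Its body consists of the facts of X, with objects replaced by variables, and the inequations between all distinct variables. It covers Y exactly when X ⊑ Y. Thus ⊑ is θ-subsumption under object identity. A *Datalog^OI definition* is a finite set of such clauses.

**Proposition 1.**

(a) A concept is monotone iff each finite set of examples is classified correctly by some Datalog^OI definition. If the examples have at most n objects, then n variables per clause suffice.

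(b) A monotone concept defined by a hierarchical theory with two strata has a Datalog^OI definition.

Part (b) is essentially an observation of Compton, reported in [Gurevich, 84]. It says that the criterion of Section 1 is reliable for shallow hierarchical theories. Our main result shows how far it fails for deeper ones.

**Theorem 1.** For every d ≥ 1 there are a monotone concept K_d of graphs and a constant c_d with the following properties.

(a) K_d is defined by a hierarchical theory with O(d) strata.

(b) K_d is defined by a recursive theory with d+1 strata and d negated literals.

(c) For every k ≥ 1 there are graphs G ∈ K_d and G′ ∉ K_d, with at most c_d·k^{9d} vertices, such that every theory with d strata and at most k variables per clause that covers G also covers G′.

**Corollary 1.** The least number of strata of a theory defining K_d is d+1, and the least number of negated literals is d. For fixed d, a theory with d strata that agrees with K_d on all graphs with at most n vertices has a clause with Ω(n^{1/(9d)}) variables.

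## 4. Simulation Basics

We use the alternating form of the existential pebble game [Kolaitis & Vardi, 95; Grädel & McColm, 96]. Fix k ≥ 1.

A *partial isomorphism* is an injective partial map that preserves both the presence and the absence of facts on its domain. A *system* from X to Y is a set of partial isomorphisms, each defined on at most k objects, with two properties:

- it is closed under restriction;
- each member defined on fewer than k objects extends, within the set, to any given object of X.

A union of systems is a system.

**Definition 3 (Simulation).** Let S_0(X,Y) be the set of partial isomorphisms from X to Y defined on at most k objects. Let S_{d+1}(X,Y) be the largest system all of whose members have their inverse in S_d(Y,X). We write X ≼_d Y if the empty map belongs to S_d(X,Y).

Induction on d gives S_{d+1} ⊆ S_d and X ≼_d X. Consequently, for d ≥ 1,

  X ≼_d Y implies both X ≼_{d−1} Y and Y ≼_{d−1} X.  (1)

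**Proposition 2.** Suppose X ≼_d Y. If a theory with d strata and at most k variables per clause covers X, then it covers Y.

Larger examples will be built by attaching smaller ones to a common frame.

**Definition 4 (Substitution).** A *frame* is an example Z with a designated set of objects, its *slots*. A *symmetry* of Z is an automorphism that preserves the set of slots.

Let A = (A_z) assign to each slot an example, its *part*, all over one signature. For each predicate R of that signature take a fresh predicate R′ with one more argument. The example Z[A] consists of Z, disjoint copies of the objects of the parts, and a fact R′(z, x̄) for each fact R(x̄) of A_z.

Conversely, for any example Y and object z, let Y⟨z⟩ have the objects of Y and a fact R(x̄) for each fact R′(z, x̄) of Y.

If z is a slot, then Z[A]⟨z⟩ is A_z with idle objects added.

**Proposition 3.** Let d ≥ 1, and let 𝒢 be a non-empty system from Z to Z consisting of restrictions of symmetries. Suppose that:

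(i) B_{z′} ≼_{d−1} A_z for all slots z and z′;

(ii) A_z ≼_d B_{g(z)} whenever g ∈ 𝒢 is defined on the slot z.

Then Z[A] ≼_d Z[B].

## 5. A Monotone Substitute for Negation

Suppose F ≼_d T, where F is a negative example of some concept and T is a positive one. Negating the concept would exchange the labels, and Proposition 2 would then exclude d strata. We need the same exchange from a monotone operation. This section constructs the concept N that provides it.

### 5.1 Spines

A monotone concept can quantify universally over a set, provided that any enlargement of the set leads to acceptance. The following definition adapts a device of [Tait, 59; Gurevich, 84; Ajtai & Gurevich, 94]. It uses base predicates First, Last, Succ and ≤, none of which has a built-in meaning.

**Definition 5 (Spine).** A *chain* is a non-empty sequence a_0, …, a_r of distinct objects such that First(a_0), Succ(a_i, a_{i+1}) for i < r, and a_i ≤ a_j whenever i ≤ j. A *spine* is a chain whose final object satisfies Last. An example is *overfull* if one of the following holds:

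(i) it has two First objects, two Last objects, an object with two successors, or a Last object with a successor;

(ii) it has a chain a_0, …, a_r and an object x outside that chain with x ≤ a_r.

**Proposition 4.**

(a) Being overfull is monotone. An example that is not overfull has at most one spine. If h witnesses X ⊑ Y, X has a spine and Y is not overfull, then h maps the spine of X onto the spine of Y, in order.

(b) Being overfull is first-order. On examples that are not overfull, having a spine and belonging to the spine are first-order.

(c) The notions in (b) also have negation-free recursive definitions. On examples that have a spine and are not overfull, universal quantification over the spine can be expressed by recursion, without negation.

### 5.2 The concept N

Identify a spine with {0, …, m}, and call the pairs (i,j) of its elements *cells*. A *conflict* is a partial assignment of bits to cells of one of three forms:

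- (i,0) ↦ 1;
- (i,m) ↦ 0;
- (i,j−1) ↦ 0, (i,j) ↦ 1, (i′,j−1) ↦ 0, (i′,j) ↦ 1, where i ≠ i′ and 1 ≤ j ≤ m.

We list a conflict as four cells v_1, …, v_4 with bits b_1, …, b_4, repeating the single cell in the first two forms.

*Every total assignment contains a conflict.* Indeed, if it avoids the first two forms, then each of the m+1 rows changes from 0 to 1 at some j ∈ {1, …, m}, and two rows share the same j.

The signature of N consists of the spine predicates, ternary predicates C and H, and a 4-ary predicate U. A *candidate of the cell* (i,j) is an object x with C(i,j,x). A *candidate* is a candidate of some cell.

**Definition 6 (The concept N).** An example is classified by the first of the following tests that gives an answer.

1. If it is overfull, accept. Otherwise, if it has no spine, reject.
2. If some cell has more than two candidates, accept. Otherwise, if some cell has fewer than two, reject.
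3. If there are candidates x, y and two different objects e with H(x,y,e), accept.
4. For candidates x and y, call the object e with H(x,y,e), if it exists, the *token of x for y*. Call x *live* if it has a token for every candidate. If both candidates of a cell v are live, put β_v(y) = 0 when their tokens for y are the same object, and β_v(y) = 1 otherwise. Accept if (a) or (b) holds, and reject otherwise.

   (a) There are a cell v with two live candidates, a conflict (v_1, …, v_4; b_1, …, b_4), and candidates x_t of v_t, such that U(x_1, …, x_4) holds and β_v(x_t) = b_t for t = 1, …, 4.

   (b) Every cell has exactly one live candidate, and U holds for all quadruples of live candidates.

Condition 4(b) is not monotone, because a second candidate may become live. When that happens, however, the two candidates together reveal a labelling β_v. This labelling must run into a conflict, so 4(a) takes over.

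One live candidate alone reveals nothing about β_v, as in two-party secret sharing. The mechanism reflects the fact that clauses under object identity do not form a lattice. The bodies {P(x), Q(x)} and {P(x), Q(y)} are incomparable, and each of their two least general generalizations, {P(x)} and {Q(x)}, forgets whether the objects were the same.

**Proposition 5.** The concept N is monotone and first-order. It is also defined by a recursive theory with two strata. The first stratum of that theory is the clause Has(x,y) ← H(x,y,e), and its only negated literal is one occurrence of ¬Has(x,y).

### 5.3 A frame for N

Put m = 4k. Call a partial assignment s *admissible* if there is an injective map π, from the rows that s mentions into {1, …, m}, such that s(i,j) = 1 iff π(i) ≤ j. This is the usual local strategy for the pigeonhole principle (see, e.g., [Atserias & Dalmau, 08]).

The frame Z has the following objects and facts:

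- the spine 0, …, m, with the natural facts for First, Last, Succ and ≤;
- for each cell v = (i,j) and bit b, a candidate (v,b), with the fact C(i,j,(v,b));
- for each cell v, candidate y and bit e, an object (v,y,e);
- for each triple t = ((v,b), y, (v,y,e)), a slot z_t with the fact SlotH(z_t, t);
- for each quadruple t of candidates, a slot z_t with the fact SlotU(z_t, t).

Each slot stands for a possible fact H(t) or U(t). For a set W of slots, let Z^W be the example over the signature of N that keeps the spine facts and the C-facts of Z, and has those H-facts and U-facts whose slots lie in W. We use two sets.

- P contains the slots of the triples ((v,0), y, (v,y,0)), and of the quadruples ((v_1,0), …, (v_4,0)).
- Q contains the slots of the triples ((v,b), (w,c), (v,(w,c),bc)), where bc is the product of the bits. It also contains the slots of the quadruples ((v_1,b_1), …, (v_4,b_4)) for which v_t ↦ b_t is a well-defined admissible assignment.

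**Proposition 6.** We have Z^P ∈ N and Z^Q ∉ N. There is a non-empty system 𝒢 of restrictions of symmetries of Z such that every g ∈ 𝒢 maps the slots of P in its domain into Q. The size of Z is O(k^8).

Thus, when only k objects are inspected at a time, the negative example appears to contain the positive one.

## 6. Iterating the Construction

**Definition 7 (Operators on concepts).** Let L be a concept. The following two concepts use fresh predicates, together with the predicates R′ for R in the signature of L.

- The concept ∃L consists of the examples Y that have an object z with Root(z) and Y⟨z⟩ ∈ L.
- The concept N[L] consists of the examples Y with Y^L ∈ N. Here Y^L keeps the objects, the spine facts and the C-facts of Y. It has the fact H(t) iff SlotH(z,t) and Y⟨z⟩ ∈ L for some z. Its U-facts are obtained in the same way from SlotU.

Let L_1 consist of the examples with at least one fact Mark(x). For d ≥ 1 put

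  M_d = N[L_d],  L_{d+1} = ∃M_d.

**Proposition 7.** The concept M_d is monotone and has a hierarchical theory with O(d) strata. It also has a theory with d+1 strata and d negated literals, whose first stratum is negation-free.

**Proposition 8.** For all d, k ≥ 1 there are examples F_d, T_d, T′_d and F′_d such that

  F_d ∉ L_d,  T_d ∈ L_d,  F_d ≼_d T_d,

  T′_d ∈ M_d,  F′_d ∉ M_d,  T′_d ≼_d F′_d.

For fixed d, their size is O(k^{9d}).

The operator N[·] exchanges the roles of the positive and the negative example, at the same level d. The operator ∃ exchanges them again and raises the level by one.

## 7. Application to Graphs and to Representation Change

The signature of M_d grows with d. The next result removes this dependence and completes the proof of Theorem 1. Graph encodings that respect preservation properties were also used in [Chen & Flum, 20; Kuperberg, 23].

**Proposition 9.** For every signature, of maximal arity r, there are a map enc from examples to graphs and a map dec from graphs to examples such that:

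(a) the objects of dec(G) are the vertices of G, and each predicate of dec(G) is defined by one negation-free, non-recursive clause, all of whose variables occur in body atoms;

(b) dec(enc(X)) is X with idle objects added, and the size of enc(X) is linear in that of X;

(c) if X ≼_d Y with parameter rk, then enc(X) ≼_d enc(Y) with parameter k.

By Proposition 1, no finite sample shows that a monotone concept needs negation. Inspecting a correct theory does not settle the matter either.

**Corollary 2.** Fix d ≥ 1. No algorithm, given a hierarchical theory that defines a monotone concept, distinguishes between these two cases:

- the concept has a negation-free, possibly recursive, theory;
- the concept has no theory with d strata.

## 8. Conclusions and Future Work

Under θ-subsumption, a hierarchical target whose examples never call for negation does not need it. Under object identity, such a target can need any number of strata. Each additional negated literal defines new monotone concepts, which recursion and predicate invention cannot recover with fewer strata.

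The lower bound depends on the absence of a built-in order. With a successor relation and endpoints on all objects, the recursion of Proposition 4(c) puts every first-order concept in one stratum.

Two questions remain open. Our recursive theories have the optimal number of strata, but for the hierarchical ones we prove only the bound O(d). We do not know whether witnesses with d+O(1) hierarchical strata exist. We also do not know whether the exponent in Corollary 1 can be made independent of d.

## Appendix

**Proof (Proposition 1)**

(a) If the concept is monotone, take the clauses of the positive examples in the given set. They cover these examples and no negative one. Conversely, suppose X ⊑ Y with X positive and Y negative. Every Datalog^OI definition covering X covers Y, so none is correct on {X, Y}.

(b) Unfolding the theory gives a sentence ∃x_1…∃x_r ∀ȳ φ, with r ≥ 1 and φ quantifier-free. If it holds in Y, it also holds in the restriction X of Y to the witnesses for x_1, …, x_r, and X ⊑ Y. By monotonicity, the concept is therefore defined by the clauses of its positive examples with at most r objects. There are finitely many of these up to renaming. q.e.d.

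**Proof (Proposition 2)**

We prove the following for all X, Y and 1 ≤ e ≤ d. If p ∈ S_e(X,Y) is defined on ā, and an atom R(ā) of level at most e is derived in X, then R(pā) is derived in Y. We use induction on e, and within it induction on the height of the derivation.

Take the clause instance that derives R(ā). It involves at most k objects. Restrict p to ā, and extend it within S_e(X,Y) to a map q defined on all these objects. We check that q carries each body literal to a literal true in Y.

- For base literals and inequations, this holds because q is a partial isomorphism.
- For positive invented atoms, it holds by induction on the height.
- A negated invented atom ¬R_1(b̄) has level at most e−1. If R_1(qb̄) were derived in Y, then the outer induction, applied to q⁻¹ ∈ S_{e−1}(Y,X), would give R_1(b̄) in X. This is a contradiction.

Hence R(pā) is derived in Y. Apply the claim to *goal* and the empty map. q.e.d.

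**Proof (Proposition 3)**

Call a map *assembled* if it is a restriction, to at most k objects, of a map g ∪ ⋃_z p_z. Here g ∈ 𝒢, z ranges over the slots in the domain of g, and p_z ∈ S_d(A_z, B_{g(z)}). The empty map is assembled. We show by induction on d that, whenever (i) and (ii) hold, every assembled map lies in S_d(Z[A], Z[B]).

*Assembled maps are partial isomorphisms.* The map g preserves and reflects the facts of Z. Every other fact has the form R′(z, x̄), with x̄ in the part at z. These facts are preserved and reflected because g is injective and each p_z is a partial isomorphism into the part at g(z).

*Assembled maps form a system.* Closure under restriction is clear. Let the *anchor* of an object be the object itself if it lies in Z, and the slot of its part otherwise. Let p be assembled and defined on fewer than k objects, and let x be an object.

Restrict g to the anchors of the domain of p, and restrict the remaining maps p_z to the domain of p. All these maps now have fewer than k objects in their domains. Extend g within 𝒢 to the anchor of x. If this adds a slot z, let p_z be empty, which (ii) permits. Finally, if x lies in the part at z, extend p_z to x. This yields an assembled extension of p to x.

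*Inverses lie in S_{d−1}.* For d = 1 we have already proved this. Let d > 1, and let 𝒜 be the system of all restrictions of symmetries to at most k objects. The inverse of an assembled map is assembled, at level d−1, from g⁻¹ ∈ 𝒜 and the maps p_z⁻¹ ∈ S_{d−1}(B_{g(z)}, A_z).

The hypotheses hold at level d−1 for 𝒜, with A and B exchanged. The new (ii) follows directly from the old (i). The new (i) follows from the old (i) by (1). So the induction hypothesis applies. q.e.d.

**Proof (Proposition 4)**

(a) An injective map that preserves facts sends chains to chains and spines to spines. It also preserves conditions (i) and (ii) of Definition 5. If (i) fails, then of any two chains one is a prefix of the other. Two spines end in the same Last object and have no repetitions, so they coincide. The last assertion follows.

(b) Condition (i) is first-order. Put D(y) = {x : x ≤ y}. Call y *sound* if:

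- ≤ is a reflexive linear order on D(y), with greatest element y;
- its least element satisfies First;
- its consecutive elements are related by Succ.

Soundness is first-order, and it implies that D(y) is a chain ending in y. We claim that (ii) holds iff one of these first-order conditions does:

- there is an object a with First(a), a ≤ a and D(a) ≠ {a};
- there are a sound y and an object y′ ∉ D(y) with Succ(y,y′) and D(y) ∪ {y′} ⊊ D(y′).

Each of them exhibits a chain as in (ii). Conversely, take a shortest chain a_0, …, a_r witnessing (ii). If r = 0, the first condition holds. Otherwise minimality gives D(a_j) = {a_0, …, a_j} for all j < r. So a_{r−1} is sound, and the second condition holds with y′ = a_r.

If the example is not overfull, every chain satisfies D(a_j) = {a_0, …, a_j} for all j. Hence there is a spine iff there is a sound Last object ℓ, and the spine is then D(ℓ).

(c) Condition (i) is expressed by clauses with inequations. So we may assume that it fails. For any predicate p, introduce the clauses

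  All_p(x, ū) ← First(x), p(x, ū)

  All_p(x′, ū) ← All_p(x, ū), Succ(x,x′), p(x′, ū).

If a_0, …, a_r is a chain, then every Succ-walk from the First object to a_r begins with that chain. Therefore All_p(a_r, ū) holds iff p(a_i, ū) holds for all i ≤ r. Now add

  below(x,y) ← x ≤ y, x ≠ y

  other(x,y) ← x ≠ y

  End(y) ← First(y), y ≤ y

  End(y′) ← End(y), Succ(y,y′), y′ ≤ y′, All_below(y,y′).

By induction, End(y) holds iff some chain ends in y. Condition (ii) is expressed by the body End(y), x ≤ y, All_other(y,x).

Suppose the example is not overfull. It has a spine iff some ℓ satisfies Last(ℓ) and End(ℓ). Membership in the spine is then x ≤ ℓ, and All_p(ℓ, ū) expresses universal quantification over it. q.e.d.

**Proof (Proposition 5)**

*(monotonicity)* Let X ∈ N, and let h witness X ⊑ Y. We follow the tests, assuming at each one that Y has not yet been accepted.

Since Y is not overfull, neither is X. As X is not rejected, it has a spine. By Proposition 4(a), h maps it onto the spine of Y, so we may identify the cells of the two examples.

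No cell of Y has more than two candidates, so the same is true in X. As X is not rejected, each of its cells has exactly two. Hence h maps the candidates of each cell of X *onto* those of the same cell of Y.

Test 3 does not accept Y, so it does not accept X. Thus X is accepted by test 4. The map h sends tokens to tokens, and it is onto the candidates, so it sends live candidates to live candidates. If v has two live candidates in X, then β_v(hy) in Y equals β_v(y) in X, because h is injective. So if 4(a) holds in X, it holds in Y.

Suppose instead that 4(b) holds in X, and let σ(v) be the live candidate of v. In Y, all the objects hσ(v) are live, and U holds for all quadruples of them. There are two cases.

- No cell of Y has two live candidates. Then the hσ(v) are all the live candidates of Y, and 4(b) holds.
- Some cell w of Y has two live candidates. The total assignment v ↦ β_w(hσ(v)) contains a conflict (v_1, …, v_4; b_1, …, b_4). The candidates x_t = hσ(v_t) then witness 4(a).

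In both cases Y ∈ N.

*(first-order definition)* By Proposition 4(b), test 1 and the spine are first-order. Conflicts are described by First, Last, Succ and inequations on the spine. The remaining tests quantify only over objects and tuples of fixed length.

*(recursive definition)* An example belongs to N iff one of the following holds:

(A) it is overfull;

(B) it has a spine, and some cell has three distinct candidates;

(C) it has a spine, every cell has two distinct candidates, and the condition of test 3, of 4(a) or of 4(b) holds.

Each accepting condition has to be computed correctly only on examples that meet none of the earlier ones, since the other examples are accepted anyway.

By Proposition 4(c), we can express (A), (B) and the first two conjuncts of (C) without negation. We can also quantify universally over cells. For the rest of (C) we may assume that each cell has exactly two candidates. Then "every candidate satisfies p" means that every cell has two distinct candidates satisfying p. So liveness has a negation-free definition.

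The condition of test 3 is negation-free. When it fails, tokens are unique. For the two live candidates x, x′ of v, the condition β_v(y) = 0 is then expressed by H(x,y,e), H(x′,y,e). The condition β_v(y) = 1 is expressed by H(x,y,e), H(x′,y,e′), e ≠ e′. Hence 4(a) is negation-free.

Finally, let Cand(y) say that y is a candidate, and add

  Dead(x) ← Cand(x), Cand(y), ¬Has(x,y).

Condition 4(b) says that every cell has a live candidate and a dead one, and that any four cells have live candidates satisfying U. This needs no further negation. Put Has in the first stratum and all other invented predicates in the second. q.e.d.

**Proof (Proposition 6)**

We use three properties of admissible assignments.

- They are closed under restriction.
- An admissible assignment extends admissibly to any larger set of at most m cells. Such a set mentions at most m rows, so π extends injectively.
- No conflict is admissible. The first two forms contradict 1 ≤ π(i) ≤ m, and the third forces π(i) = π(i′) = j.

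Both Z^P and Z^Q reach test 4. In Z^P the live candidates are exactly the objects (v,0), and 4(b) holds.

In Z^Q every candidate is live, so 4(b) fails. For y = (w,c), the tokens of (v,0) and (v,1) for y are (v,y,0) and (v,y,c). Hence β_v((w,c)) = c for every cell v. A witness for 4(a) would therefore be a fact U((v_1,b_1), …, (v_4,b_4)) whose assignment is a conflict. All U-facts have admissible assignments, so there is no such witness. Thus Z^Q ∉ N.

For a total assignment s, define a map γ_s as follows, with addition modulo 2:

- the spine is fixed;
- (v,b) ↦ (v, b+s(v));
- (v,(w,c),e) ↦ (v, (w,c′), e+s(v)c′), where c′ = c+s(w);
- z_t ↦ z_{γ_s(t)}.

This map permutes the objects of each kind. It sends the triples and quadruples that index slots to tuples of the same form. So it is a symmetry of Z.

Define the *support* of an object to be ∅ on the spine, {v} for (v,b), and {v,w} for (v,(w,c),e). The support of z_t is the union of the supports of the entries of t. Each support has at most four cells, and γ_s(x) depends only on the values of s on the support of x.

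Let 𝒢 consist of the restrictions of the maps γ_s to sets D of at most k objects such that s is admissible on the union of the supports of D. It contains the empty map and is closed under restriction.

Suppose |D| < k, and let x be any object. The supports of D ∪ {x} contain at most 4k = m cells. Extend the admissible assignment to these cells, and then arbitrarily to a total assignment s′. The map γ_{s′} agrees with γ_s on D, and its restriction to D ∪ {x} lies in 𝒢. So 𝒢 is a system.

Now let a slot of P lie in D. If it belongs to a triple ((v,0), (w,c), (v,(w,c),0)), the image of that triple is

  ((v,s(v)), (w,c′), (v,(w,c′),s(v)c′)),

whose slot is in Q. If it belongs to a quadruple ((v_1,0), …, (v_4,0)), the image is ((v_1,s(v_1)), …, (v_4,s(v_4))). Its slot is in Q, because s is admissible on these cells.

There are O(k²) cells and candidates, so Z has size O(k^8). q.e.d.

**Proof (Proposition 7)**

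The concept L_1 is monotone. Let L be monotone, and let h witness Y ⊑ Y′. For each non-idle z, the map h witnesses Y⟨z⟩ ⊑ Y′⟨hz⟩. So ∃L is monotone. For the same reason h witnesses Y^L ⊑ (Y′)^L, and N[L] is monotone by Proposition 5. By induction, all L_d and M_d are monotone.

Given a theory for L, add a new variable z as first argument to every atom, replacing each base predicate R by R′. The resulting theory derives goal(z) iff Y⟨z⟩ ∈ L. It has the same number of strata and of negated literals, and it is hierarchical if the original is. One further positive clause defines ∃L. Two further positive clauses define the predicates H and U of Y^L.

To obtain a hierarchical theory for N[L], place a fixed hierarchical theory for N above these two clauses. Each round adds a constant number of strata, so M_d gets O(d) strata.

For the recursive theory, assume inductively that L_d has a theory with d strata and d−1 negated literals, whose first stratum is negation-free. This is true for d = 1. Put H, U and Has in stratum d. Put the rest of the theory of Proposition 5 in stratum d+1. This defines M_d with d+1 strata and d negated literals. The positive clause for L_{d+1} also fits in stratum d+1, which completes the induction. q.e.d.

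**Proof (Proposition 8)**

Let F_1 have one object and no facts. Let T_1 add a second object, which satisfies Mark. The restrictions of the inclusion map show that F_1 ≼_1 T_1.

*From L_d to M_d.* Use the frame Z and the system 𝒢 of Proposition 6. Put A_z = T_d for z ∈ P, and A_z = F_d otherwise. Put B_z = T_d for z ∈ Q, and B_z = F_d otherwise. Let T′_d = Z[A] and F′_d = Z[B].

The concepts L_d and N ignore idle objects. Up to such objects, (T′_d)^{L_d} is Z^P and (F′_d)^{L_d} is Z^Q. Hence T′_d ∈ M_d and F′_d ∉ M_d.

Hypothesis (i) of Proposition 3 holds by (1) and reflexivity. For (ii), members of 𝒢 map P into Q. So the pair (A_z, B_{g(z)}) is one of (T_d,T_d), (F_d,F_d) and (F_d,T_d), and each of these is related by ≼_d. Therefore T′_d ≼_d F′_d.

*From M_d to L_{d+1}.* Use the frame that consists of k+1 slots, each satisfying Root. Obtain F_{d+1} by attaching F′_d to every slot. Obtain T_{d+1} by attaching T′_d to one slot z_0 and F′_d to the others. Then F_{d+1} ∉ L_{d+1} and T_{d+1} ∈ L_{d+1}.

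The partial injections on at most k slots whose range avoids z_0 form a system of restrictions of symmetries. Apply Proposition 3 to this system at level d+1. Hypothesis (i) requires T′_d ≼_d F′_d and F′_d ≼_d F′_d. Hypothesis (ii) requires only F′_d ≼_{d+1} F′_d. All of these hold, so F_{d+1} ≼_{d+1} T_{d+1}.

The first step multiplies the size by O(k^8), and the second by O(k). q.e.d.

**Proof (Proposition 9)**

Let the predicates be R_1, …, R_s, and choose an integer λ greater than both s+3 and r. The graph enc(X) contains the objects of X and the following pieces, made of new vertices:

- for each object, a triangle through it;
- for each fact R_j(x_1, …, x_a), a cycle of length j+3 with a distinguished vertex c;
- for each such fact and each i ≤ a, a path of length λ+i from c to x_i, called a *connector*.

In dec(G), the fact R_j(x_1, …, x_a) holds iff G has a cycle of length j+3, with a vertex c, such that for each i there are:

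- a simple path of length λ+i from c to x_i that meets the cycle only in c;
- a triangle that meets this path exactly in x_i.

These subgraphs need not be induced. The condition is one clause with inequations, which proves (a).

(b) The size bound is clear, and every fact of X holds in dec(enc(X)). For the converse, note that a cycle using an edge of a connector contains the whole connector, and so is longer than λ. Hence the only triangles are those of the objects, and a cycle of length j+3 belongs to an R_j-fact.

A path as above must start at the distinguished vertex of that cycle and follow one of its connectors, say the i′-th. It ends where it first meets some triangle, so it ends at an object. To reach a second object it would need two more connectors, for a total length greater than 3λ > λ+i. So it ends at the i′-th argument of the fact, and comparing lengths gives i′ = i. Thus no new facts arise.

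(c) Name each vertex of enc(X) by a tag from a fixed finite set together with a tuple of at most r objects. The tuple is the object, or the argument list of the fact, that the vertex comes from. Which names denote vertices, and which vertices are adjacent, depends only on the tags and on the equalities and facts among the objects named. So a partial isomorphism p from X to Y induces a partial isomorphism p* on the vertices whose tuples lie in its domain, and (p⁻¹)* = (p*)⁻¹.

We claim that if p ∈ S_d(X,Y) with parameter rk, then every restriction of p* to at most k vertices lies in S_d with parameter k. This is clear for d = 0.

For d > 0, these restrictions form a system. Indeed, given fewer than k vertices, restrict p to the at most r(k−1) objects they name, and then extend it to the tuple of a new vertex. Their inverses lie in S_{d−1} by induction. This proves the claim, and (c) follows. q.e.d.

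**Proof (Theorem 1)**

Apply Proposition 9 to the signature of M_d, and put K_d = {G : dec(G) ∈ M_d}. By Proposition 9(a), G ⊑ G′ implies dec(G) ⊑ dec(G′). So K_d is monotone.

Add the clauses for dec to the two theories of Proposition 7. The hierarchical theory gains at most one stratum, which gives (a). In the recursive theory the new clauses can join the first stratum, since that stratum is negation-free. This gives (b).

For (c), take T′_d and F′_d from Proposition 8 with parameter rk, where r depends only on d. Put G = enc(T′_d) and G′ = enc(F′_d). By Proposition 9(b), G ∈ K_d, G′ ∉ K_d, and both have at most c_d·k^{9d} vertices for a suitable c_d. By Proposition 9(c), G ≼_d G′ with parameter k. Proposition 2 concludes the proof. q.e.d.

**Proof (Corollary 1)**

Every theory has some bound k on the number of variables per clause. So Theorem 1(c) excludes d strata, and Theorem 1(b) attains d+1.

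Consider a stratified theory with fewer than d negated literals. No negated literal lies on a dependency cycle, so none is met twice along a dependency path. Give each invented predicate the level one plus the largest number of negated literals on a dependency path starting from it. This is a stratification with at most d strata, so the theory does not define K_d. Theorem 1(b) attains d negated literals.

Finally, if c_d·k^{9d} ≤ n, then a theory with d strata that is correct up to n vertices has a clause with more than k variables, by Theorem 1(c). q.e.d.

**Proof (Corollary 2)**

By Trakhtenbrot's theorem [Trakhtenbrot, 50], in its standard form for one binary predicate, it is undecidable whether a first-order sentence ψ over such a predicate has a finite model.

Extend the signature of M_d by a fresh copy of the spine predicates and two binary predicates R⁺ and R⁻. Below, "spine" and "overfull" refer to the fresh copy. Let J_ψ consist of the examples that satisfy one of two conditions:

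(A) the example is overfull, or some pair satisfies both R⁺ and R⁻;

(B) condition (A) fails, there is a spine O, every pair from O satisfies R⁺ or R⁻, the restriction of R⁺ to O is a model of ψ, and the facts over the old signature form an example in M_d.

By Propositions 4(b) and 7, a hierarchical theory for J_ψ can be computed from ψ.

The concept J_ψ is monotone. Condition (A) is preserved under ⊑. Suppose X satisfies (B), h witnesses X ⊑ Y, and Y fails (A). Then h maps spine onto spine. It preserves R⁺ and R⁻, which are disjoint in Y, so it is an isomorphism between the restrictions of R⁺ to the spines. Since M_d is monotone, Y satisfies (B).

If ψ has no finite model, then J_ψ is given by (A) alone. By Proposition 4(c) it has a negation-free theory.

If ψ has a finite model, order that model as a spine and let R⁻ be the complement of its relation R⁺. Call the resulting example W. For each k, the disjoint union T′_d ⊔ W belongs to J_ψ, while F′_d ⊔ W does not.

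Consider the maps on at most k objects that are the union of a member of S_d(T′_d, F′_d) and a partial identity of W. They form a system, and their inverses have the same form at level d−1, with the two examples exchanged. Induction on the level therefore gives T′_d ⊔ W ≼_d F′_d ⊔ W. By Proposition 2, J_ψ has no theory with d strata.

An algorithm distinguishing the two cases would thus decide whether ψ has a finite model. q.e.d.
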